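# BEYOND SPHERICAL NETS: OBLIVIOUS AND BATCHED NOISY LINEAR RECONSTRUCTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A deterministic reconstructor must locate a point of $\mathbb R^d$, $d\ge2$, from $T$ unit linear queries with adversarial error at most $\delta$. The optimal error tends to the Jung limit $J_d\delta=\sqrt{2d/(d+1)}\,\delta$. Recent work showed that nonadaptive queries approach this limit at rate $\Theta_d(T^{-2/(d-1)})$, with unspecified constants, and left the rate for two or more batches open. We sharpen that theorem and extend it to any number of batches. Below, $c$ and $C$ are absolute constants. For $\epsilon\le d^{-C}$, the number of nonadaptive queries needed for error $(1+\epsilon)J_d\delta$ lies between

$$c\sqrt d\,(2\epsilon)^{-(d-1)/2}\qquad\text{and}\qquad C\sqrt d\,\log d\,(2\epsilon)^{-(d-1)/2}.$$

The upper bound replaces spherical nets by a random design with periodic structure. With $B$ batches and $T\ge\max\{d^{Cd},Bd(d+1)\}$, the minimax relative excess is

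$$d^{-1/2}\Big(\Theta(1)\,\sqrt d\;T^{-2/(d-1)}\Big)^{2^B-1},$$

where $\Theta(1)$ is bounded independently of $d$, $B$ and $T$. In the plane, the nonadaptive relative excess is asymptotic to $11\pi^2/(216T^2)$.

## 1 INTRODUCTION

An adversary holds a point $x^\star\in\mathbb R^d$. A reconstructor submits unit vectors $v$, and each is answered by a number $r$ with

$$|r-\langle v,x^\star\rangle|\le\delta. \tag{1}$$

The reconstructor then names a point and pays its Euclidean distance from $x^\star$. Filmus et al. (2026) introduced this game. They proved that its value tends to $J_d\delta$, and that in fixed dimension adaptive queries converge doubly exponentially fast.

Dewasurendra (2026) treated queries that are all fixed in advance. The main theorem of that paper gives excess error $\Theta_d(\delta T^{-2/(d-1)})$. Its upper bound queries a spherical net, and its lower bound hides a rotated regular simplex by a union bound. The same paper proves the upper bound $O_{d,B}(\delta T^{-2^B/(d-1)})$ for $B$ batches and leaves the true rate open.

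Two questions remain. The first concerns the constants. Even with the best covering theorems, the two nonadaptive arguments give query counts that differ by a factor of order $d^3\log d$. The second is how much each additional batch is worth.

**Our results.** We reduce the first gap to $O(\log d)$ and determine the rate for every $B$. Throughout, strategies are deterministic and $d\ge2$. We measure the *relative excess* $\mathcal E=\mathrm{OPT}/(J_d\delta)-1$, which does not depend on $\delta$. Let $\mathcal E_d^{\rm na}(T)$ be its nonadaptive value, and let $N_d(\epsilon)$ be the least $T$ with $\mathcal E_d^{\rm na}(T)\le\epsilon$.

Table 1: Comparison with Dewasurendra (2026), for small $\epsilon$ or large $T$. The first row omits absolute constants. Its earlier bounds come from tracking the constants in that paper's proof and using the covering theorem of Dumer (2007).

| Quantity | Earlier | Here |
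|---|---|---|
| $(2\epsilon)^{(d-1)/2}N_d(\epsilon)$ | between $d^{-3/2}$ and $d^{3/2}\log d$ | between $\sqrt d$ and $\sqrt d\log d$ |
| Excess with $B$ batches, $d$ and $B$ fixed | $O(T^{-2^B/(d-1)})$ | $\Theta(T^{-(2^{B+1}-2)/(d-1)})$ |
| $\mathcal E_2^{\rm na}(T)$ | $\Theta(T^{-2})$ | $(11\pi^2/216+o(1))\,T^{-2}$ |

**Theorem 1 (Nonadaptive query complexity).** *There are absolute constants $c,C>0$ such that, for all $d\ge2$ and $0<\epsilon\le d^{-C}$,*

$$c\sqrt d\,(2\epsilon)^{-(d-1)/2}\le N_d(\epsilon)\le C\sqrt d\,\log d\,(2\epsilon)^{-(d-1)/2}.$$

*Consequently, as $d\to\infty$, uniformly over $T\ge d^{Cd}$,*

$$\mathcal E_d^{\rm na}(T)=\frac12\,T^{-2/(d-1)}\left(1+\frac{\log d}{d}+O\Big(\frac{\log\log d}{d}\Big)\right).$$

In high dimension, no choice of net gives this upper bound through the usual diameter argument. As $\epsilon\to0$, that argument needs more queries by a factor of order at least $d/\log d$ (Section 3).

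For the second question, let $\mathcal E_d(T_1,\dots,T_B)$ be the minimax relative excess when batch $b$ has at most $T_b$ queries. Let $\mathcal E_d^{(B)}(T)$ be the value when only the total is limited, so that batch sizes may depend on earlier answers.

**Theorem 2 (Tight batch hierarchy).** *There are absolute constants $c,C>0$ such that the following hold for all $d\ge2$ and $B\ge1$.*

*(a) If $T_1\ge d^{Cd}$ and $T_b\ge\binom{d+1}2$ for $b\ge2$, then*

$$c^{2^B}\le\frac{\mathcal E_d(T_1,\dots,T_B)}{d^{\,2^{B-1}-1}\prod_{b=1}^B T_b^{-2^{B-b+1}/(d-1)}}\le C^{2^B}.$$

*(b) If $T\ge\max\{d^{Cd},Bd(d+1)\}$, then*

$$d^{-1/2}\big(c\sqrt d\,T^{-2/(d-1)}\big)^{2^B-1}\le\mathcal E_d^{(B)}(T)\le d^{-1/2}\big(C\sqrt d\,T^{-2/(d-1)}\big)^{2^B-1}.$$

The case $B=1$ contains the earlier nonadaptive theorem. For every $B\ge2$ the exponent exceeds the earlier one. Two batches, for example, give $T^{-6/(d-1)}$ in place of $T^{-4/(d-1)}$.

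In the plane we also identify the leading constant.

**Theorem 3 (Planar constant).** *As $T\to\infty$,*

$$\mathcal E_2^{\rm na}(T)=\frac{11\pi^2}{216\,T^2}+O(T^{-3}).$$

**Proof idea.** For each edge of a regular simplex, measure the angle to the nearest query. To first order, the relative excess of a design is half the *mean* of these squared angles, maximized over rotations of the simplex. A net controls every angle, which is more than the game requires.

Random directions control the mean for any one rotation. The difficulty is that the number of distinguishable rotations grows without bound as $\epsilon\to0$. We therefore draw the queries from sets that are periodic modulo one fine lattice in $\mathbb R^d$. Edges are differences of vertices, so what matters is the coarse position of each vertex and its residue modulo the lattice. This leaves $d^{O(d^2)}$ cases at every accuracy. There are about $d^2/2$ edges, and they receive independent randomness, so density $O(\log d)$ pays for a union bound.

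For batches, an excess $\epsilon$ leaves each edge direction uncertain within a cap of radius about $\sqrt d\,\epsilon$. A new batch of size $T$ resolves that cap to precision $\sqrt d\,\epsilon T^{-1/(d-1)}$, and the new excess is the square of this precision. We prove this recurrence for both players, up to absolute constants.

## 2 MODEL AND GEOMETRIC REDUCTION

All queries of a batch are chosen before any of them is answered. The *feasible set* consists of the points that satisfy (1) for every answer so far. The best output is the center of its smallest enclosing ball, and the error is the radius $\operatorname{rad}$ of that ball. Since the strategy is deterministic, the adversary can simulate the game and fix a worst feasible point as its secret beforehand. We write $\mathcal E(V)$ for the relative excess of a nonadaptive design $V$.

Put $k=d+1$, $n=d-1$ and $q=\binom k2$. The letters $c,C$ denote absolute positive constants that may change between occurrences. The notation $O_*(t)$ means a quantity of size at most $d^Ct$. A parameter is *small* if it is at most $d^{-C}$ for a sufficiently large absolute $C$.

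Identify $\mathbb R^d$ with $H=\mathbf 1^\perp\subset\mathbb R^k$, and let $P$ be the orthogonal projection onto $H$. The points $z_i=P\mathbf e_i$, $0\le i\le d$, form a regular simplex of side $\sqrt2$. Scale so that $2\delta=\sqrt2$. The circumradius of this simplex is then $J:=J_d\delta=\sqrt{d/k}$. Its $q$ edge directions form the set
$$U=\{u_{ij}=(z_i-z_j)/\sqrt2:\ i<j\}.$$
A *rotation* is any orthogonal map of $H$. For $h\in H$ we have $h=P(h-h_i\mathbf 1)$, where $h_i$ is the $i$th coordinate. Hence

$$\|h\|\le\sqrt d\,\max_j|\langle h,z_i-z_j\rangle|\qquad\text{for each }i. \tag{2}$$

Let $\rho(x,V)\in[0,\pi/2]$ be the least angle between the line through $x$ and a line through an element of $V$. Call $V$ an *$\eta$-net* if $\rho(x,V)\le\eta$ for all $x\ne0$. The *stretch* of a pair of points is $s(x,y)=\frac12\|x-y\|^2-1$, and the stretch of a set is the supremum over its pairs. After the directions $V$ are queried, distinct feasible points satisfy

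$$s(x,y)\le\tan^2\rho(x-y,V). \tag{3}$$

Conversely, a compact set whose pairs satisfy (3) has width at most $\sqrt2$ along each query. Answering with the midpoint of its projection keeps the whole set feasible.

We use two classical facts. By Jung's theorem (Jung, 1901), a set of stretch at most $\epsilon$ has radius at most $J\sqrt{1+\epsilon}$. By Helly's theorem, every nonempty compact set contains a $k$-tuple of points with the same radius. Following Filmus et al. (2026), a $k$-tuple of radius at least $J$ is a *witness*.

For a tuple $X=(x_0,\dots,x_d)$, write $s_{ij}=s(x_i,x_j)$ for $i\ne j$. Let $\bar s$ be the mean of these numbers and let $\sigma(X)=\max|s_{ij}|$. Appendix B proves the next lemma.

**Lemma 4 (Nearly regular simplices).**

*(a) Let $S$ be a symmetric $k\times k$ matrix with zero diagonal and $|S_{ij}|\le\sigma\le1/(2k)$. There is a tuple with $s_{ij}=S_{ij}$ and $\|x_i-z_i\|\le k\sigma$. Hence every $X$ with $\sigma(X)\le1/(2k)$ lies, vertex by vertex, within $k\sigma(X)$ of a regular simplex of side $\sqrt2$.*

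*(b) If $\sigma(X)\le1/(2k)$, then $0\le\operatorname{rad}(X)^2-J^2(1+\bar s)\le2k\sigma(X)^2$.*

*(c) A witness of stretch at most $\epsilon\le1/(4k^2)$ has $\sigma(X)\le2k^2\epsilon$.*

The lemma turns the nonadaptive game into a problem about average angles. Define

$$F_\eta(V)=\max_{R}\ \frac1q\sum_{u\in U}\min\{\rho(Ru,V),\eta\}^2,$$

where $R$ ranges over rotations.

**Proposition 5 (Mean-square formula).** *Let $\eta>0$ be small. Every design satisfies $\mathcal E(V)\ge\frac12F_\eta(V)-O_*(\eta^3)$. If $V$ is an $\eta$-net, then also $\mathcal E(V)\le\frac12F_\eta(V)+O_*(\eta^3)$.*

*Proof.* Take a maximizing $R$ and put $\phi_{ij}=\min\{\rho(Ru_{ij},V),\eta\}$. Lemma 4(a) gives a tuple with $s_{ij}=\phi_{ij}^2-4k\eta^3$ and $\|x_i-Rz_i\|\le k\eta^2$. Its edge $x_i-x_j$ makes an angle at most $2k\eta^2$ with $Ru_{ij}$. Therefore

$$\tan^2\rho(x_i-x_j,V)\ge\max\{\phi_{ij}-2k\eta^2,0\}^2\ge s_{ij}.$$

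One transcript thus keeps the whole tuple feasible, and Lemma 4(b) gives the lower bound.

Now let $V$ be an $\eta$-net. Every feasible set is compact and has stretch at most $\tan^2\eta$. If its radius is at least $J$, choose a witness $X$ with the same radius. By Lemma 4(c), $\sigma(X)=O_*(\eta^2)$. By Lemma 4(a), its edge directions are within $O_*(\eta^2)$ of the directions $Ru_{ij}$, for some rotation $R$. Then (3) gives $s_{ij}\le\rho(Ru_{ij},V)^2+O_*(\eta^3)$. Apply Lemma 4(b). □

## 3 NONADAPTIVE QUERY COMPLEXITY

Let $\mu$ be the uniform probability measure on the sphere, let $\kappa_n$ be the volume of the unit ball of $\mathbb R^n$, and put

$$\gamma_d=\frac{|\mathbb S^{d-1}|}{2\kappa_n}=\frac{\sqrt\pi\,\Gamma((d+1)/2)}{\Gamma(d/2)}=\Theta(\sqrt d).$$

Appendix A verifies the following standard estimates:

$$\begin{aligned}&\mu\{u:\rho(u,V)\le t\}\le|V|\,t^n/\gamma_d,\\&\text{for }\eta\le1/d\text{ there is a }2\eta\text{-net of size at most }2\gamma_d\eta^{-n}.\end{aligned} \tag{4}$$

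The main construction achieves root-mean-square angle about $\eta$ for all rotations at once.

**Lemma 6 (Periodic random design).** *For $0<\eta\le1/(24d)$ there is a $2\eta$-net $V$ with*

$$|V|\le C\gamma_d\,\eta^{-n}\log d,\qquad F_{2\eta}(V)\le(1+1/d)^2\eta^2.$$

*Proof.* For $d=2$, equally spaced lines suffice. Assume $d\ge3$ and fix orthonormal coordinates on $H$. Put $\zeta=1/(8d)$ and $\Lambda=8\eta\mathbb Z^d$, and let $\mathbb T=\mathbb R^d/\Lambda$ carry Lebesgue measure.

*Step 1: types of rotations.* Partition $[-1,1]^d$ into cubes of diameter at most $\zeta/4$. Partition $\mathbb T$ into cubes of diameter at most $\zeta\eta/2$. Each partition needs at most $d^{Cd}$ cubes, whatever the value of $\eta$. The *type* of $R$ records, for each $i$, the cube of each partition that contains $Rz_i/\sqrt2$. There are at most $d^{Cq}$ types. Fix one representative rotation for each type that occurs.

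Each $Ru$, $u\in U$, is a difference of two recorded points. So if $R'$ represents the type of $R$, then

$$\angle(Ru,R'u)\le\zeta,\qquad\operatorname{dist}(Ru-R'u,\Lambda)\le\zeta\eta\qquad(u\in U). \tag{5}$$

*Step 2: the design.* Let $\omega(r)$ be the $\mu$-measure of a one-sided cap of angular radius $r$. For a parameter $\theta$ chosen below, let $\Pi$ be a Poisson process on $\mathbb S^{d-1}\times\mathbb T$. Its intensity with respect to the product measure is

$$\lambda=\frac{\theta}{2\eta^d\kappa_n\,\omega(1/2)}.$$

Each point $(a,y)\in\Pi$ contributes the directions of all $w\in\mathbb R^d$ such that

$$w\equiv y\pmod\Lambda,\qquad\big|\|w\|-1\big|\le3\eta,\qquad\angle(w,a)\le\tfrac12(1+1/n). \tag{6}$$

Let $V$ consist of these directions and the $2\eta$-net from (4).

The shell in (6) has volume at most $6\eta(1+3\eta)^n\cdot2\gamma_d\kappa_n$. Also $\omega(\frac12(1+1/n))\le e\,\omega(1/2)$ by Appendix A. Unfolding the torus, the expected number of contributed directions is at most

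$$\lambda\cdot e\,\omega(1/2)\cdot12e\,\eta\gamma_d\kappa_n=6e^2\theta\gamma_d\eta^{-n}.$$

With probability at least $1/2$, their number is at most twice this bound.

*Step 3: the representatives.* For a unit vector $u$ and $0\le t\le2\eta$, consider the cylinder

$$D(u,t)=\{\alpha u+\nu:\ |\alpha|\le\eta,\ \nu\perp u,\ \|\nu\|\le t\}.$$

Its diameter is less than $8\eta$, so it embeds in $\mathbb T$. The set

$$W(u,t)=\{(a,y):\ \angle(a,u)\le\tfrac12,\ y\in u+D(u,t)\bmod\Lambda\}$$

therefore contains $\theta(t/\eta)^n$ points of $\Pi$ in expectation. Let $t(u)$ be the least $t$ for which $W(u,t)$ meets $\Pi$, and let $t(u)=2\eta$ if there is none. The variable $Y(u)=(t(u)/\eta)^n$ satisfies $\Pr\{Y(u)>s\}\le e^{-\theta s}$. Hence $\mathbb E\,e^{\theta Y(u)/2}\le2$.

Fix a representative $R'$. Distinct vectors $R'u$, $u\in U$, make angles at least $\pi/3>1$. The sets $W(R'u,2\eta)$ are thus disjoint, and the variables $Y(R'u)$ are independent. Markov's inequality gives

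$$\Pr\Big\{\sum_{u\in U}Y(R'u)>q\Big\}\le2^qe^{-\theta q/2}.$$

Take $\theta=C\log d$ with $C$ large enough that the sum of these probabilities over all types is below $1/2$. Some outcome then satisfies the size bound of Step 2 and avoids all these events. Since $n\ge2$, Jensen's inequality shows that for this outcome

$$\frac1q\sum_{u\in U}t(R'u)^2\le\eta^2\qquad\text{for every representative }R'. \tag{7}$$

*Step 4: all rotations.* Let $R$ have representative $R'$. Fix $u\in U$, and write $x=Ru$, $x'=R'u$ and $t=t(x')$. We claim that

$$\rho(x,V)\le\frac{t+2\zeta\eta}{1-3\eta}. \tag{8}$$

If $t=2\eta$, the added net proves the claim. Otherwise, take $(a,y)\in\Pi\cap W(x',t)$. Then $y\equiv x'+\alpha x'+\nu$ with $|\alpha|\le\eta$, $\nu\perp x'$ and $\|\nu\|\le t$. By (5), $x'\equiv x+\xi$ with $\|\xi\|\le\zeta\eta$. Thus

$$w=x+\xi+\alpha x'+\nu$$

is congruent to $y$, and $\|w-x\|\le(\zeta+\sqrt5)\eta\le3\eta$. Moreover,

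$$\angle(w,a)\le4\eta+\zeta+\tfrac12\le\tfrac12(1+1/n).$$

So $w$ satisfies (6), and its direction is queried. The component of $w$ along $x$ is at least $1-3\eta$. Its component orthogonal to $x$ has length at most $\zeta\eta+\eta\zeta+t$. This proves (8).

By (7), (8) and Minkowski's inequality, the root-mean-square of $\rho(Ru,V)$ over $u\in U$ is at most $\eta(1+2\zeta)/(1-3\eta)\le(1+1/d)\eta$. □

*Proof of Theorem 1.* For the upper bound, set $\eta^2=2\epsilon/(1+3/d)$ and take $V$ from Lemma 6. Since $\epsilon$ is small, Proposition 5 gives

$$\mathcal E(V)\le\tfrac12(1+1/d)^2\eta^2+O_*(\eta^3)\le\epsilon.$$

The size bound follows from $\eta^{-n}\le e^{3/2}(2\epsilon)^{-n/2}$.

For the lower bound, set $\eta^2=2\epsilon(1+3/n)$ and suppose $|V|\le\gamma_d\eta^{-n}$. Under a Haar-random rotation, each $Ru$ is uniform on the sphere. By (4),

$$F_\eta(V)\ge\int_0^\eta2t\big(1-(t/\eta)^n\big)\,dt=\frac n{n+2}\,\eta^2.$$

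Proposition 5 yields

$$\mathcal E(V)\ge\frac{n+3}{n+2}\,\epsilon-O_*(\epsilon^{3/2})\ge\Big(1+\frac1{2n+4}\Big)\epsilon.$$

Hence $N_d(\epsilon)>\gamma_d\eta^{-n}\ge e^{-3/2}\gamma_d(2\epsilon)^{-n/2}$.

Inverting the two bounds for $T\ge d^{Cd}$ gives $2\mathcal E_d^{\rm na}(T)=(L\sqrt d/T)^{2/n}$ for some $L$ with $c\le L\le C\log d$. Expanding $(L\sqrt d)^{2/n}$ proves the last assertion. □

To compare with nets, note that (3) and Jung's theorem certify excess $\epsilon$ only for an $\eta$-net with $\sec\eta\le1+\epsilon$. Coxeter et al. (1959) proved that every covering of $\mathbb R^n$ by equal balls has density at least $cn$. Small caps are asymptotically flat. So for fixed $d$ and $\epsilon\to0$, such a net has at least $c\,d^{3/2}(2\epsilon)^{-n/2}$ elements.

## 4 THE BATCH HIERARCHY

### 4.1 Upper bound

The *core* of a feasible set is the union of its witnesses. It can only shrink as answers arrive. The next lemma, proved in Appendix B, is a quantitative form of the clustering step in the robust Jung theorem of Filmus et al. (2026).

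**Lemma 7 (Localization).** *Let $\epsilon$ and $\sigma$ be small. Let $X,Y$ be $k$-tuples with $\sigma(X),\sigma(Y)\le\sigma$, and suppose $X\cup Y$ has stretch at most $\epsilon$. After relabeling $Y$,*

$$\max_i\|x_i-y_i\|\le2\sqrt d\,\epsilon+O_*(\sigma).$$

Lemma 4(c) gives only $\sigma=O_*(\epsilon)$ for witnesses, and then the error term dominates. We remove this loss by centering the batch on the most regular witness.

**Lemma 8 (One refining batch).** *Suppose the feasible set is compact and its core has stretch at most $\epsilon$, where $\epsilon>0$ is small. For every $T\ge q$, one batch of at most $T$ queries makes the core empty or reduces its stretch to at most $Cd\epsilon^2T^{-2/n}$.*

*Proof.* Assume that a witness exists. By compactness, choose a witness $X$ that minimizes $\sigma(X)$. Put $m=\lfloor T/q\rfloor$ and $r=5\sqrt d\,\epsilon$. For each edge of $X$, consider the cap of radius $r$ around its direction. By Appendix A, there are at most $m$ directions, including the center, such that every point of the cap is within $3rm^{-1/n}$ of one of them. Query these directions for all $q$ edges.

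Let $Y$ be any witness that survives the batch. Lemma 4(c) gives $\sigma(X),\sigma(Y)=O_*(\epsilon)$. By Lemma 7, after relabeling, $\|x_i-y_i\|=O_*(\epsilon)$. The edge directions of $X$ were queried, so (3) shows that $Y$ has stretch $O_*(\epsilon^2)$. Lemma 4(c) now gives $\sigma(Y)=O_*(\epsilon^2)$.

The tuple $Y$ was also a witness before the batch. Minimality therefore gives $\sigma(X)=O_*(\epsilon^2)$ as well. A second use of Lemma 7 yields, after relabeling,

$$\max_i\|x_i-y_i\|\le3\sqrt d\,\epsilon.$$

The new core thus lies in the balls of radius $3\sqrt d\,\epsilon$ around the $x_i$. Two points of one ball have negative stretch. The direction between points of different balls is within angle $r$ of an edge of $X$, and so within $3rm^{-1/n}$ of a query. By (3), their stretch is at most $Cd\epsilon^2m^{-2/n}$. Finally, $m\ge T/(2q)$ and $(2q)^{2/n}\le C$. □

### 4.2 Lower bound

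The adversary protects a rotated copy of

$$Q(\epsilon)=\bigcup_{i=0}^d\big\{z_i+h:\ h\in H,\ |\langle h,z_i-z_j\rangle|\le\epsilon\text{ for all }j\big\}.$$

This set contains every $(1+\epsilon)z_i$, so its radius is at least $(1+\epsilon)J$. Each piece has thickness of order $\epsilon$ along the edges, yet it permits displacements of order $\sqrt d\,\epsilon$. This is the source of the factor $d$ in the recurrence.

**Lemma 9 (Hiding).** *Let $0<\eta\le1/\sqrt d$. If $\rho(Ru,V)\ge\eta$ for all $u\in U$, then $RQ(\eta^2/8)$ has width at most $\sqrt2$ along every $v\in V$.*

*Proof.* We may take $R=I$. Put $\epsilon=\eta^2/8$. By (2), each piece has diameter at most $2\sqrt d\,\epsilon<\sqrt2$.

Let $x,y$ lie in different pieces $i<j$. The component of $x-y$ along $u_{ij}$ has length at most $\sqrt2(1+\epsilon)$. The orthogonal component has length at most $2\sqrt d\,\epsilon$. Let $\phi\in[\eta,\pi/2]$ be the angle between the lines of $v$ and $u_{ij}$. Since $\cos\phi\le1-0.4\phi^2$,

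$$|\langle v,x-y\rangle|\le\sqrt2\cos\phi+\sqrt2\,\epsilon+2\sqrt d\,\epsilon\phi\le\sqrt2-(0.56-0.18-0.25)\phi^2\le\sqrt2.\qquad\square$$

**Lemma 10 (Local rotation).** *There is an absolute $c_0>0$ with the following property. Let $\epsilon>0$ be small, let $T\ge1$, and put $\eta=c_0\sqrt d\,\epsilon T^{-1/n}$. For every $V$ with $|V|\le T$, some rotation $R$ satisfies*

$$RQ(\eta^2/8)\subset Q(\epsilon),\qquad\rho(Ru,V)\ge\eta\quad\text{for all }u\in U.$$

*Proof.* Let $A$ be a skew-symmetric $k\times k$ matrix whose entries above the diagonal are independent and uniform on $[-\epsilon/6,\epsilon/6]$. Put $M=PAP$ and $R=e^M$. This map preserves $H$ and is orthogonal. The entries of $M$ have size at most $\epsilon/2$, so $\|M\|\le k\epsilon$. For two such matrices, the identity $e^M-e^{M'}=\int_0^1e^{tM}(M-M')e^{(1-t)M'}dt$ gives

$$\|e^M-e^{M'}-(M-M')\|\le k\epsilon\,\|M-M'\|. \tag{9}$$

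We have $\langle Mz_i,z_i-z_j\rangle=-M_{ji}$. Taking $M'=0$ in (9) therefore gives

$$|\langle Rz_i-z_i,z_i-z_j\rangle|\le\epsilon/2+O_*(\epsilon^2).$$

By (2), each point of $RQ(\eta^2/8)$ is within $O_*(\epsilon^2)$ of some $Rz_i$. The inclusion thus holds for every outcome of $A$.

Fix an edge $u_{ij}$ and a query $v$. Condition on all independent entries of $A$ except the $n$ variables $A_{li}$ with $l\notin\{i,j\}$. Consider two values of these variables, giving matrices $M,M'$ and rotations $R,R'$. Write their difference as a vector $w\in\mathbb R^k$ with $w_i=w_j=0$. Then $A-A'=w\mathbf e_i^{\mathsf T}-\mathbf e_iw^{\mathsf T}$, so

$$\|M-M'\|\le\|w\|,\qquad(M-M')(z_i-z_j)=Pw.$$

On these $n$ coordinates, the form $\|Pw\|^2$ has matrix $I_n-\mathbf 1\mathbf 1^{\mathsf T}/k$. Its least eigenvalue and its determinant both equal $2/k$. As $\epsilon$ is small, (9) implies

$$\|(R-R')(z_i-z_j)\|\ge\tfrac12\|Pw\|.$$

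Suppose that both $Ru_{ij}$ and $R'u_{ij}$ are within angle $\eta$ of the line of $v$. Both are close to $u_{ij}$, so they are near the same one of $\pm v$. Hence $\|Ru_{ij}-R'u_{ij}\|\le2\eta$, and $\|Pw\|\le6\eta$.

The bad values therefore lie in one ellipsoid of volume $\sqrt{k/2}\,\kappa_n(6\eta)^n$. The variables are uniform on a cube of side $\epsilon/3$. Summing over edges and queries, the failure probability is at most

$$qT\sqrt{k/2}\,\kappa_n(18\eta/\epsilon)^n=q\sqrt{k/2}\,\kappa_n\big(18c_0\sqrt d\big)^n.$$

Since $\kappa_n\le(C/\sqrt d)^n$ and $q\sqrt k\le C^n$, this is below one for a suitable absolute $c_0$. □

*Proof of Theorem 2.* Both players obtain a recurrence of the form

$$\epsilon_1=aT_1^{-2/n},\qquad\epsilon_b=a'd\,\epsilon_{b-1}^2T_b^{-2/n}\quad(b\ge2), \tag{10}$$

each with their own absolute constants $a,a'$. The assumption on $T_1$ makes $\epsilon_1$ small. The sequence then decreases, so all its terms are small. Its solution is

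$$\epsilon_B=\frac{(aa'd)^{2^{B-1}}}{a'd}\prod_{b=1}^BT_b^{-2^{B-b+1}/n}.$$

The reconstructor first queries the net from (4). By (3), the feasible set is then compact with stretch at most $CT_1^{-2/n}$. Each later batch uses Lemma 8. If the final radius is at least $J$, it equals the radius of a witness in the core. Jung's theorem bounds it by $J\sqrt{1+\epsilon_B}$.

Against the first batch, the adversary takes $\eta=(2qT_1)^{-1/n}\ge cT_1^{-1/n}$. Since $\gamma_d\ge1$, the estimate (4) and a union bound give a rotation $R_1$ whose edge directions all avoid the queries by angle $\eta$. By Lemma 9, midpoint answers keep $R_1Q(\epsilon_1)$ feasible, with $\epsilon_1=aT_1^{-2/n}$ for an absolute $a>0$.

Against batch $b\ge2$, apply Lemma 10 in coordinates rotated by $R_{b-1}$. It gives a set $R_bQ(\epsilon_b)\subset R_{b-1}Q(\epsilon_{b-1})$, with $a'=c_0^2/8$ in (10). By Lemma 9, midpoint answers keep this set feasible. The final radius is at least $(1+\epsilon_B)J$. This proves (a).

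For the lower bound in (b), every batch has at most $T$ queries. Use (a) with all $T_b=T$. For the upper bound, take $T_b=q+\lfloor2^{-b-1}T\rfloor$. These sizes sum to at most $T$, and $T_b\ge2^{-b-1}T$. Replacing each $T_b$ by $T$ in the product costs at most a factor $C^{2^B}$, because $\sum_b(b+1)2^{-b}$ converges. Finally,

$$\sum_{b=1}^B2^{B-b+1}=2(2^B-1),\qquad d^{\,2^{B-1}-1}=d^{-1/2}\big(\sqrt d\big)^{2^B-1}.\qquad\square$$

## 5 THE EXACT CONSTANT IN THE PLANE

Identify lines with angles modulo $\pi$. Put $f(\phi)=\rho(\phi,V)^2$ and

$$G(\phi)=f(\phi)+f(\phi+\pi/3)+f(\phi+2\pi/3).$$

The function $G$ is continuous and has period $\pi/3$. It is piecewise quadratic with leading coefficient $3$. Its breakpoints come from the midpoints of the gaps in $V$, so there are at most $|V|$ in each period.

*Proof of Theorem 3.* Let $\eta=10/T$. By Proposition 5, it suffices to show that the least value of $F_\eta(V)$ over $|V|\le T$ is $11\pi^2/(108T^2)+O(T^{-3})$, and that an $\eta$-net attains this to the stated order.

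If $V$ is not an $\eta$-net, then $F_\eta(V)\ge\eta^2/3$, which exceeds the claimed value. Otherwise $F_\eta(V)=\frac13\max G$. Let $g_i$ be the gaps of $V$. They sum to $\pi$, so convexity gives

$$\int_0^{\pi/3}G=\int_0^\pi f=\sum_i\frac{g_i^3}{12}\ge\frac{\pi^3}{12T^2}.$$

Between consecutive breakpoints $a<b$ we have $G(\phi)\le\max G-3(\phi-a)(b-\phi)$. The lengths $\ell_j$ of these intervals sum to $\pi/3$. Hence

$$\int_0^{\pi/3}G\le\frac\pi3\max G-\frac12\sum_j\ell_j^3\le\frac\pi3\max G-\frac{\pi^3}{54T^2}.$$

Together these give $\max G\ge11\pi^2/(36T^2)$.

For the upper bound, choose $T'\in\{T-1,T\}$ not divisible by three, and take $T'$ lines with spacing $h=\pi/T'$. A shift by $\pi/3$ equals $\pm h/3$ modulo $h$. By convexity on each piece, $G$ is largest at a breakpoint. There the three angles are $h/2$, $h/6$ and $h/6$. Thus $\max G=11h^2/36$. □

## 6 RELATED WORK AND LIMITATIONS

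**Linear reconstruction.** The closest work is Dewasurendra (2026). The nonadaptive rate, the batch question, and the use of a Haar-random simplex to avoid a whole design come from that paper. Witnesses, the core, robust Jung localization, and refinement by edge queries are due to Filmus et al. (2026). Lemmas 4(a), 4(c) and 7 reprove parts of their robust theorem with the dependence on $d$ needed here. Their lower bound keeps nested neighborhoods of rotated simplices feasible, following Moran & Nesterova (2025). Section 4.2 uses the same template, with differently shaped neighborhoods and a volume estimate that handles an entire batch.

**Covering and quantization.** Random periodic point sets go back to the covering argument of Rogers (1957). Böröczky & Wintsche (2003) and Dumer (2007) give spherical coverings of density $O(d\log d)$. Li & Liu (2026) review recent covering bounds. In Lemma 6, periodicity serves to bound the number of simplex configurations independently of the accuracy. The integral in our nonadaptive lower bound is the sphere bound of quantization theory (Zador, 1982). Adjusting the edges of a Euclidean simplex individually to fit a nearby norm, as in Proposition 5, appears in Brass (1999) and Dekster (2000).

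**Limitations.** Theorem 1 leaves a factor $\log d$, and we do not know whether it is necessary. An exact leading constant is proved only for $d=2$ and one batch. Theorems 1 and 2 require $\epsilon\le d^{-C}$ or $T\ge d^{Cd}$, so they do not refine the earlier phase curve for $T=e^{\Theta(d)}$. Theorem 2 determines the excess up to a factor $C^{2^B}$, which matters when $B$ grows. All strategies are deterministic, and we make no claim about running time.

## 7 CONCLUSION

At high accuracy, a nonadaptive design is judged by a mean over the edges of a simplex. This fact determines the query complexity up to $O(\log d)$ and gives the exact planar constant. With interaction, a batch of size $T\ge\binom{d+1}2$ turns a small excess $\epsilon$ into $\Theta(d\epsilon^2T^{-2/(d-1)})$. Iterating this law gives the minimax exponent $(2^{B+1}-2)/(d-1)$ for every fixed $d\ge2$ and $B\ge1$.

## REPRODUCIBILITY STATEMENT

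The proofs use no numerical computation. The estimates deferred from the main text are proved in the appendices.

## A CAPS AND NETS

For $0<t\le\pi/2$, the directions within angle $t$ of a given line have measure

$$2\omega(t)=\frac n{\gamma_d}\int_0^t\sin^{n-1}\phi\,d\phi.$$

This lies between $\sin^nt/\gamma_d$ and $t^n/\gamma_d$. The upper estimate gives the first line of (4). A maximal family of lines with pairwise angles greater than $2\eta$ is a $2\eta$-net. Its caps of radius $\eta$ are disjoint, so it has at most $\gamma_d\sin^{-n}\eta$ elements. For $\eta\le1/d$, this is at most $2\gamma_d\eta^{-n}$.

If $a\ge1$ and $at\le\pi/2$, then $\sin(a\phi)\le a\sin\phi$ on $[0,t]$. A change of variable gives $\omega(at)\le a^n\omega(t)$, as used in Lemma 6.

For Lemma 8, take a ball of radius $r$ in $\mathbb R^n$ and put $t=3rm^{-1/n}$. If $t\ge r$, every point is within $t$ of the center. Otherwise, a maximal $t$-separated subset containing the center has at most $(1+2r/t)^n\le m$ points, and every point is within $t$ of it. The exponential map of the sphere is 1-Lipschitz and carries this ball onto a cap of radius $r$. The image of the subset is the required set of directions.

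## B DETAILS FOR NEARLY REGULAR SIMPLICES

### B.1 Proof of Lemma 4

For (a), note that $\|S\|\le k\sigma\le1/2$, and set $x_i=(I-PSP)^{1/2}z_i$. These points lie in $H$, and

$$\|x_i-x_j\|^2=(\mathbf e_i-\mathbf e_j)^{\mathsf T}(I-S)(\mathbf e_i-\mathbf e_j)=2+2S_{ij}.$$

The inequality $|\sqrt{1-t}-1|\le|t|$ gives $\|x_i-z_i\|\le k\sigma$. Tuples with the same pairwise distances are congruent, which proves the last assertion of (a).

For (b) and (c), let $S=(s_{ij})$ with zero diagonal. Write a probability vector as $p=\mathbf 1/k+y$. The minimax theorem identifies the squared radius with the largest variance of a distribution on $X$:

$$\operatorname{rad}(X)^2=\max_p\sum_{i\ne j}p_ip_j(1+s_{ij})=\max_p\big(J^2-\|y\|^2+p^{\mathsf T}Sp\big).$$

At $y=0$ the value is $J^2(1+\bar s)$. If $\sigma=\sigma(X)\le1/(2k)$, any other $y$ increases it by at most

$$-\|y\|^2+2\sqrt k\,\sigma\|y\|+k\sigma\|y\|^2\le2k\sigma^2.$$

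This proves (b).

For (c), take a maximizing $p$. Then $J^2\le(1+\epsilon)(J^2-\|y\|^2)$, so $\|y\|^2\le\epsilon$ and every $p_i\ge1/(2k)$. Since $X$ is a witness, $p^{\mathsf T}Sp\ge0$. For each pair $i\ne j$ we also have $p^{\mathsf T}Sp\le2p_ip_js_{ij}+\epsilon$. Therefore $s_{ij}\ge-2k^2\epsilon$. □

### B.2 Proof of Lemma 7

By Lemma 4(a), we may replace $X$ and $Y$ by regular simplices of side $\sqrt2$. This changes $\epsilon$ and the conclusion by $O_*(\sigma)$. So assume that $x_i=z_i$ and $y_i=g+Rz_i$ for a vector $g$ and a rotation $R$. We must show that $\|y_i-z_i\|\le2\sqrt d\,\epsilon$ after relabeling.

We first obtain a coarse bound. The uniform distribution on the $2k$ vertices has variance $J^2+\|g\|^2/4$. By Jung's theorem this is at most $J^2(1+\epsilon)$, so $\|g\|\le2\sqrt\epsilon$.

Extend $R$ to an orthogonal matrix on $\mathbb R^k$ that fixes $\mathbf 1$. Then

$$2-2R_{ji}=\|Rz_i-z_j\|^2\le\big(\sqrt{2(1+\epsilon)}+2\sqrt\epsilon\big)^2.$$

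All entries of $R$ are therefore at least $-\beta$, where $\beta=C\sqrt\epsilon$. Each column has sum one, so its $\ell_1$ norm is at most $1+2k\beta$. Its $\ell_2$ norm is one, so it has an entry of absolute value at least $1-2k\beta$. That entry must be positive. The rows are unit vectors, so these entries lie in different rows. After relabeling, $\|Rz_i-z_i\|^2\le4k\beta$. Hence the vectors $h^{(i)}=y_i-z_i$ satisfy

$$\tau:=\max_i\|h^{(i)}\|=O_*(\epsilon^{1/4}).$$

We now improve this bound. Put $a_{ij}=\langle h^{(i)},z_i-z_j\rangle$ for $i\ne j$. The stretch assumption gives

$$2+2a_{ij}+\|h^{(i)}\|^2=\|y_i-z_j\|^2\le2+2\epsilon,$$

so $a_{ij}\le\epsilon$. Since $\|y_i-y_j\|^2=2$, we also have

$$a_{ij}+a_{ji}=-\tfrac12\|h^{(i)}-h^{(j)}\|^2\ge-2\tau^2.$$

Thus $|a_{ij}|\le\epsilon+2\tau^2$, and (2) yields $\tau\le\sqrt d\,(\epsilon+2\tau^2)$. For small $\epsilon$, the coarse bound gives $2\sqrt d\,\tau\le1/2$. It follows that $\tau\le2\sqrt d\,\epsilon$. □
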